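\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{The combinatorial sums of PAC-Bayes theory under monotone risks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Multinomial sums, stochastic order, minimax regret, PAC-Bayesian machine learning.}

\begin{abstract}
We ask what becomes of the sums $\xi(m)$ and $\xi_2(m)$ in Lacasse's identity when the risks may increase along the sample. The first becomes an exponential transform of $\xi$, whose logarithm is asymptotic to $\frac32\pi^{2/3}m^{1/3}$. Our main result is that the logarithm of the second is asymptotic to $2\sqrt{\sigma m}$, where $\sigma$ is the critical value of an explicit Sturm--Liouville problem. This gives the minimax regret, with its sharp constant, for predicting three ordered outcomes under logarithmic loss.
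\end{abstract}

\maketitle

\section{PAC-Bayes bounds with monotone risks.}
\label{sec1}

A group of $d$ voters, tested on $m$ examples, produces a word $w\in\{0,\dots,d\}^m$ whose $i$-th letter counts the errors made on the $i$-th example. We consider $d=1$ and $d=2$. For a pair of voters, the letters $0,1,2$ stand for joint success, disagreement and joint error.

The PAC-Bayes theorems of \cite{GLL} and \cite{LLM} lead to the sums
$$\xi_d(m):=\sum_{w\in\{0,\dots,d\}^m}\ \max_{p}\ \prod_{i=1}^m p(w_i),$$
where $p$ runs over the distributions on $\{0,\dots,d\}$. We write $\xi=\xi_1$. The paper of Younsi and Lacasse \cite{YL} proves that
\begin{equation}
\label{eqLac}
\xi(m)=\frac{m!}{m^m}\sum_{j=0}^m\frac{m^j}{j!},\qquad \xi_2(m)=\xi(m)+m.
\end{equation}
The second identity was conjectured in \cite{LAC}, and is also a case of the recurrence in \cite{KM}.

These sums use the same distribution $p$ for every example. Suppose instead that the examples are ranked from easy to hard, or that the voters deteriorate with time. Call a sequence of distributions $p_1,\dots,p_m$ \textit{monotone} if $p_i(\{j,\dots,d\})$ is nondecreasing in $i$ for every $j$. For a pair of voters, this says that the joint error can only go up and the joint success can only go down. It is also the constraint used in isotonic distributional regression \cite{HZG}. Put
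$$L(w):=\max_{p_1,\dots,p_m\ \mathrm{monotone}}\ \prod_{i=1}^m p_i(w_i),\qquad \Xi_d(m):=\sum_{w\in\{0,\dots,d\}^m}L(w),$$
with $\Xi_d(0)=1$ and $\Xi=\Xi_1$.

The new sums play the same role as the old ones. Let the examples be independent, and let each voter or pair $h$ produce a word $w^h$ whose letters have laws $p_1^h,\dots,p_m^h$. The statistic $\Delta(h):=\log\big(L(w^h)/\prod_i p_i^h(w_i^h)\big)$ satisfies $\mathbb{E}\,e^{\Delta(h)}\le\Xi_d(m)$. Given a prior $P$, Markov's inequality and the usual change of measure show that, with probability at least $1-\delta$,
\begin{equation}
\label{eqPB}
\mathbb{E}_{h\sim Q}\,\Delta(h)\le \mathrm{KL}(Q\|P)+\log\frac{\Xi_d(m)}{\delta}\qquad\text{for every posterior }Q.
\end{equation}
Moreover, by Shtarkov's theorem \cite{SHT}, $\log\Xi_d(m)$ is exactly the minimax regret for predicting $w$ under logarithmic loss, in competition with the best monotone sequence.

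\section{A combinatorial question.}

By (\ref{eqLac}), Stirling's formula and the central limit theorem, $\xi(m)\sim\sqrt{\pi m/2}$. Lacasse's identity then gives $\log\xi_2(m)\sim2\log\xi(m)$, so that two voters cost twice as much as one.

\begin{question}
\label{mainq}
How fast do $\Xi(m)$ and $\Xi_2(m)$ grow? Do two voters still cost twice as much as one?
\end{question}

They do not, and even the exponents differ. We will prove that
\begin{equation}
\label{eqMain}
\log\Xi(m)\sim\tfrac32\pi^{2/3}m^{1/3},\qquad \log\Xi_2(m)\sim2\sqrt{\sigma m}.
\end{equation}
The constant $\sigma$ is defined through a sum of Abel type,
$$\omega_s(y):=\sum_{0\le j\le y}\frac{(j-y)^j}{j!}\,e^{-j(1+s/y)}\qquad(s>0,\ y\ge1),$$
which is shown below to be positive. Let $f_s$ be the solution on $[1,\infty)$ of
\begin{equation}
\label{eqSL}
(\omega_sf')'+\frac1y\,\frac{\partial\omega_s}{\partial s}\,f=0,\qquad f(1)=f'(1)=1.
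\end{equation}
Then
\begin{equation}
\label{eqSigma}
\sigma:=\inf\{s>0:\ f_s'(y)>0\text{ for all }y\ge1\}.
\end{equation}
The larger exponent comes from the probability of disagreement. It is a difference of two monotone sequences, so it can vanish at most examples and still have about $\sqrt m$ short bursts.

The closest earlier work is that of Kot{\l}owski, Koolen and Malek \cite{KKM}, whose bound for online isotonic regression gives $\log\Xi(m)=O(m^{1/3}\log^{2/3}m)$. We know of no previous study of $\Xi_2$. The entropy methods of \cite{BFR} and \cite{JPR} apply to many classes but do not yield sharp constants. The exponent $1/2$ already occurs in \cite{BFR} for Lipschitz classes, where it is also caused by probabilities near zero. A sharp constant in front of $\sqrt m$ was obtained in \cite{FS} for a different class, the renewal processes. For Gaussian observations, the analogous sums are sums of intrinsic volumes \cite{MOU}, and those of the body of monotone functions are computed in \cite{GV}.

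Several of our tools are borrowed. Identities for convex minorants are applied to isotonic regression in \cite{SGP}, and Poisson sample sizes are used for Shtarkov sums in \cite{AJOS}. The conditions (\ref{eqKKT}) below are analogous to those of the taut string method \cite{DK}. The function $W$ below is, up to a change of variables, Erlang's waiting time function, and the formulas (\ref{eqE}) are of a kind familiar in queueing theory \cite{TAK}.

\section{Answer to Question \ref{mainq}}

We first derive (\ref{eqMain}) from three lemmas, and then prove the lemmas.

\subsection{A continuous formulation.}

Let the sample size be a Poisson variable, and set
$$\Psi_d(T):=\sum_{m\ge0}e^{-T}\frac{T^m}{m!}\,\Xi_d(m)\qquad(T>0).$$
For a function of a finite set $\mathbf t=\{t_1<\dots<t_n\}\subset(0,T)$, the symbol $\int d\mathbf t$ denotes the sum over $n\ge0$ of its Lebesgue integrals. The Poisson process of intensity $\lambda:[0,T]\to[0,\infty)$ has density
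$$\ell_\lambda(\mathbf t):=e^{-\int_0^T\lambda}\prod_{i=1}^n\lambda(t_i),\qquad\text{so that}\qquad\int\ell_\lambda(\mathbf t)\,d\mathbf t=1.$$
Let $V(\lambda)$ be $\lambda(0)$ plus the positive variation of $\lambda$. By the Jordan decomposition, $V(\lambda)\le1$ if and only if $\lambda=b-a$ for nondecreasing functions $0\le a\le b\le1$. Define
$$S(T):=\int\sup_{V(\lambda)\le1}\ell_\lambda(\mathbf t)\,d\mathbf t,\qquad Z(T):=\int\sup_{V(\lambda)<\infty}e^{-V(\lambda)}\ell_\lambda(\mathbf t)\,d\mathbf t.$$
These suprema, and the similar ones below, can be restricted to functions that are constant between consecutive points. They are therefore lower semicontinuous in $\mathbf t$, and in particular measurable.

\begin{lemma}
\label{lem1}
We have
$$F(x):=\sum_{m\ge0}\Xi(m)x^m=\exp\Big(\sum_{n\ge1}\xi(n)\frac{x^n}{n}\Big).$$
\end{lemma}

\begin{lemma}
\label{lem2}
For $T>0$, we have $S(T)\le\Psi_2(T)\le\Psi_1(T)^2S(T)$.
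\end{lemma}

\begin{lemma}
\label{lem3}
We have $1/4\le\sigma\le e^2$ and
$$\lim_{T\to\infty}\frac{\log Z(T)}{T}=\sup_{T>0}\frac{\log Z(T)}{T}=\sigma.$$
\end{lemma}

We also need the Tauberian theorem of Hardy and Ramanujan \cite{HR}. Let $a_m\ge0$ and $M,\kappa>0$. If $\log\sum_m a_me^{-\eta m}\sim M\eta^{-\kappa}$ as $\eta\to0^+$, then
$$\log(a_0+\dots+a_m)\sim(1+1/\kappa)(M\kappa)^{1/(1+\kappa)}m^{\kappa/(1+\kappa)}.$$
If $a_m$ is nondecreasing, the same estimate holds for $\log a_m$. This applies to $\Xi_d(m)$, since appending the letter $d$ to $w$ does not change $L(w)$.

\begin{proof}[Proof of (\ref{eqMain})]
Since $\xi(n)\sim\sqrt{\pi n/2}$, Lemma \ref{lem1} gives $\log F(e^{-\eta})\sim\pi/\sqrt{2\eta}$. The Tauberian theorem with $\kappa=1/2$ proves the first half of (\ref{eqMain}).

The inequality $\Xi(m)\le F(e^{-\eta})e^{\eta m}$ gives $\Psi_1(T)\le F(e^{-\eta})\exp(T(e^\eta-1))$. Taking $\eta=T^{-2/3}$, we get
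\begin{equation}
\label{eqPsi}
\log\Psi_1(T)=O(T^{1/3})\qquad(T\to\infty).
\end{equation}

The change of time $\lambda\mapsto\lambda(\cdot/v)/v$ shows that, on the interval $[0,\tau]$, we have $\int\sup_{V(\lambda)\le v}\ell_\lambda\,d\mathbf t=S(\tau v)$. As $e^{-V}=\int_V^\infty e^{-v}dv$, it follows that
\begin{equation}
\label{eqSZ}
\sup_{v>0}e^{-v}S(\tau v)\le Z(\tau)\le\int_0^\infty e^{-v}S(\tau v)\,dv.
\end{equation}
Now consider
$$I(\eta):=\int_0^\infty e^{-\eta T}\Psi_2(T)\,dT=\sum_{m\ge0}\frac{\Xi_2(m)}{(1+\eta)^{m+1}}.$$
By Lemma \ref{lem2} and the upper bound in (\ref{eqSZ}), $I(\eta)\ge Z(1/\eta)/\eta$. Thus $\liminf_{\eta\to0}\eta\log I(\eta)\ge\sigma$, by Lemma \ref{lem3}.

In the other direction, (\ref{eqSZ}) and Lemma \ref{lem3} give $S(T)\le e^{v+\sigma T/v}$ for all $v>0$, whence $S(T)\le e^{2\sqrt{\sigma T}}$. Fix $\sigma'>\sigma$. By Lemma \ref{lem2} and (\ref{eqPsi}),
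$$\Psi_2(T)=O\Big(\frac{e^{2\sqrt{\sigma'T}}}{1+T^2}\Big).$$
Since $2\sqrt{\sigma'T}-\eta T\le\sigma'/\eta$, we obtain $I(\eta)=O(e^{\sigma'/\eta})$.

Therefore $\log I(\eta)\sim\sigma/\eta$. As $\log(1+\eta)\sim\eta$, the Tauberian theorem with $\kappa=1$ proves the second half of (\ref{eqMain}).
\end{proof}

\subsection{Proof of Lemma \ref{lem1}.}

For rational $\rho\in[0,1]$, let $\mathcal B_\rho$ consist of the empty word and the binary words of mean $\rho$ whose nonempty prefixes all have mean at least $\rho$. Bizley's theorem \cite{BIZ} states that
$$\sum_{w\in\mathcal B_\rho}x^{|w|}=\exp\Big(\sum_{n\ge1,\ \rho n\in\mathbb Z}\binom{n}{\rho n}\frac{x^n}{n}\Big),$$
the cases $\rho=0,1$ being trivial. We also use the classical solution of isotonic regression \cite[Chapter 1]{RWD}: for a binary word $w$, the maximum $L(w)$ is attained when $p_i(1)$ is the slope on $[i-1,i]$ of the greatest convex minorant of the partial sums of $w$.

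\begin{proof}
Cut $w$ at the vertices of this minorant. This is a bijection from binary words to families $(w_\rho)$ with $w_\rho\in\mathcal B_\rho$ and only finitely many $w_\rho$ nonempty. Its inverse is concatenation in increasing order of $\rho$. Moreover,
$$L(w)=\prod_\rho\big(\rho^\rho(1-\rho)^{1-\rho}\big)^{|w_\rho|}.$$
Substitute $\rho^\rho(1-\rho)^{1-\rho}x$ for $x$ in Bizley's formula and multiply over $\rho$. With $k=\rho n$, we find
$$\log F(x)=\sum_{n\ge1}\frac{x^n}{n}\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k},$$
and the inner sum is $\xi(n)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem2}.}

\begin{proof}
A set of $m$ points of $(0,T)$, labelled by a word $w\in\{0,1,2\}^m$, is the same as a triple of disjoint sets $(\mathbf t^0,\mathbf t^1,\mathbf t^2)$. Monotone sequences are exactly the restrictions to these points of the functions $(1-b,\,b-a,\,a)$, where $0\le a\le b\le1$ are nondecreasing. The three functions add up to $1$, so
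$$e^{-T}L(w)=\sup_{a,b}\ \ell_{1-b}(\mathbf t^0)\,\ell_{b-a}(\mathbf t^1)\,\ell_a(\mathbf t^2).$$
The sets of $m$ points have measure $T^m/m!$. Hence
$$\Psi_2(T)=\iiint\sup_{a,b}\ \ell_{1-b}(\mathbf t^0)\,\ell_{b-a}(\mathbf t^1)\,\ell_a(\mathbf t^2)\ d\mathbf t^0\,d\mathbf t^1\,d\mathbf t^2.$$
Moving the integrals over $\mathbf t^0$ and $\mathbf t^2$ inside the supremum gives $\Psi_2(T)\ge S(T)$. The same argument with two letters shows that $\int\sup_a\ell_a\,d\mathbf t$ and $\int\sup_b\ell_{1-b}\,d\mathbf t$ are both at most $\Psi_1(T)$. The upper bound follows on replacing the supremum of the product by the product of the suprema.
\end{proof}

\subsection{Proof of Lemma \ref{lem3}.}

We split $\mathbf t$ into clusters, and split each cluster at the lowest value of its optimal intensity. This gives a Riccati equation, which an identity for Abel-type sums transforms into (\ref{eqSL}).

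\begin{proof}
\textit{Step 1: clusters.} Let $g_i=t_{i+1}-t_i$ and $y_i=\lambda(t_i)$, and let $\mu_i$ be the infimum of $\lambda$ on $[t_i,t_{i+1}]$. Then
$$V(\lambda)+\int_0^T\lambda\ \ge\ \sum_{i=1}^n y_i-\sum_{i=1}^{n-1}(1-g_i)\mu_i.$$
Equality holds if $\lambda=\mu_i$ on $(t_i,t_{i+1})$ and $\lambda=0$ outside $[t_1,t_n]$. Optimizing over $0\le\mu_i\le\min(y_i,y_{i+1})$, we see that the integrand of $Z$ is
\begin{equation}
\label{eqPhi}
\Phi(g):=\sup_{y_1,\dots,y_n>0}\ \prod_{i=1}^n y_ie^{-y_i}\prod_{i=1}^{n-1}e^{(1-g_i)^+\min(y_i,y_{i+1})}.
\end{equation}
For the empty set it is $1$.

If $\mathbf t$ is split at a gap $g_i$, then $\Phi$ is at least the product of its values on the two parts, with equality when $g_i\ge1$. Hence $Z(T+T')\ge Z(T)Z(T')$. Since also $Z\ge1$, Fekete's lemma shows that $T^{-1}\log Z(T)$ tends to its supremum $\sigma_0\in[0,\infty]$.

A \textit{cluster} is a configuration of $n\ge1$ points, up to translation, whose gaps are all less than $1$. For $s>0$, put
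$$C(s):=\sum_{n\ge1}\int_{(0,1)^{n-1}}\Phi(g)\,e^{-s(1+g_1+\dots+g_{n-1})}\,dg\ \in(0,\infty].$$
A nonempty set $\mathbf t\subset(0,T)$ is described by $j\ge1$ clusters, $j-1$ gaps of length at least $1$ between them, and two end intervals. Therefore
$$\int_0^\infty e^{-sT}Z(T)\,dT=\frac1s+\frac{1}{s^2}\sum_{j\ge1}\big(e^sC(s)\big)^j\Big(\frac{e^{-s}}s\Big)^{j-1}.$$
This is finite exactly when $C(s)<s$. As $C$ is nonincreasing,
\begin{equation}
\label{eqSigma0}
\sigma_0=\inf\{s>0:\ C(s)\le s\}.
\end{equation}
We fix $s>0$ and write $q(y):=e^{-1-s/y}$.

\medskip
\textit{Step 2: the optimal intensity.} For a cluster, the logarithm of the product in (\ref{eqPhi}) is strictly concave. It tends to $-\infty$ at the boundary and at infinity, because $\sum y_i-\sum\min(y_i,y_{i+1})\ge\max y_i$. So there is a unique maximizer, characterized by having $0$ as a supergradient. Explicitly, there must be numbers $\alpha_i,\beta_i\ge0$, with $\alpha_1=\beta_n=0$, such that
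\begin{equation}
\label{eqKKT}
\begin{gathered}
\alpha_i+\frac1{y_i}+\beta_i=1,\qquad\beta_i+\alpha_{i+1}=1-g_i,\\
y_i<y_{i+1}\ \Rightarrow\ \alpha_{i+1}=0,\qquad y_i>y_{i+1}\ \Rightarrow\ \beta_i=0.
\end{gathered}
\end{equation}
Summing the first equation over $i$ gives $\sum1/y_i=1+\sum g_i$. Multiplying it by $y_i$ before summing gives $\sum y_i-\sum(1-g_i)\min(y_i,y_{i+1})=n$. The integrand of $C(s)$ is thus
\begin{equation}
\label{eqWeight}
\prod_{i=1}^n y_i\,q(y_i).
\end{equation}

Call $\min y_i$ the \textit{level} of the cluster. It is at least $1$, and equals $1$ for a single point. If $n\ge2$, it exceeds $1$. Indeed, suppose that $y_i=1$, with $i<n$ say. Then $\beta_i=0$, so $\alpha_{i+1}>0$ and $y_{i+1}>1=y_i$, contrary to (\ref{eqKKT}). The case $i=n$ is symmetric.

For $v\ge1$, let $R(v)$ be the contribution to $C(s)$ of the clusters of level greater than $v$. We have shown that
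\begin{equation}
\label{eqCR}
C(s)=q(1)+R(1).
\end{equation}

\medskip
\textit{Step 3: splitting at the lowest value.} Take a cluster of level $y>1$, and a maximal run of $r$ consecutive points with $y_i=y$. Let $k\in\{0,1,2\}$ be the number of sides on which the run has a neighbour. By (\ref{eqKKT}), the $r-1+k$ gaps touching the run add up to $r/y+k-1$. Two such runs would impose a nontrivial affine relation on $g$, so the run is unique for almost every $g$.

Each nonempty part to the left or right of the run satisfies (\ref{eqKKT}) on its own. It is therefore a cluster of level greater than $y$. Number the points of the run from $1$ to $r$, and put $x=1/y$. For these points, (\ref{eqKKT}) says the following.
\begin{itemize}
\item We have $0\le\alpha_i\le1-x$, and the inner gaps are $x+\alpha_i-\alpha_{i+1}>0$.
\item The gap on the left is $1-\alpha_1$. If there is no such gap, then $\alpha_1=0$.
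\item The gap on the right is $x+\alpha_r$. If there is no such gap, then $\alpha_r=1-x$.
\end{itemize}
Conversely, such data, together with $k$ clusters of level greater than $y$, assemble into a solution of (\ref{eqKKT}). The resulting gaps lie in $(0,1)$, apart from a null set.

The affine map from $x$ and the $r-2+k$ free variables $\alpha_i$ to the gaps touching the run has Jacobian $r$ in absolute value. To see this, pass to the partial sums of the gaps. Up to additive constants, they are $(i-1)x-\alpha_i$ for the free $\alpha_i$, followed by $rx$. In the variables $y$ and $z_i=y\alpha_i$, Lebesgue measure on these gaps is therefore $r\,y^{-r-k}\,dy\,dz$. By (\ref{eqWeight}), the run carries the weight $r\,q(y)^r\,y^{-k}\,dy\,dz$.

The vector $z$ ranges over
$$\mathcal P_r:=\{z\in[0,y-1]^r:\ z_{i+1}<z_i+1\text{ for }1\le i<r\},$$
with $z_1=0$ if there is no left neighbour and $z_r=y-1$ if there is no right neighbour. The map $z_i\mapsto y-1-z_{r+1-i}$ exchanges the two cases with $k=1$. Treating $q$ as an independent variable, and taking volumes in the free coordinates, define
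\begin{gather*}
E_0:=\sum_{r\ge2}q^r\operatorname{vol}\big(\mathcal P_r\cap\{z_1=0,\ z_r=y-1\}\big),\\
E_1:=\sum_{r\ge1}q^r\operatorname{vol}\big(\mathcal P_r\cap\{z_1=0\}\big),\qquad E_2:=\sum_{r\ge1}q^r\operatorname{vol}\mathcal P_r.
\end{gather*}
Let $\theta=q\,\partial/\partial q$, and let $A$, $B$, $D$ be the values at $q=q(y)$ of $\theta E_0$, $\theta E_1/y$, $\theta E_2/y^2$. The decomposition gives
\begin{equation}
\label{eqInt}
R(v)=\int_v^\infty\big(A+2BR+DR^2\big)\,dy\qquad(v\ge1).
\end{equation}

Moreover, $R$ is minimal: if $U\ge0$ and $U(v)\ge\int_v^\infty(A+2BU+DU^2)\,dy$ for all $v\ge1$, then $R\le U$. Indeed, the left and right parts have fewer points than the whole cluster. By induction on $n$, the contribution to $R$ of the clusters with at most $n$ points is therefore at most $U$.

\medskip
\textit{Step 4: the volumes.} For $0<q<1/e$, put
$$W(y):=\sum_{0\le j\le y}\frac{(-q)^j(y-j)^j}{j!},$$
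so that $W(y)=0$ for $y<0$ and $W(y)=1-q\int_{-\infty}^{y-1}W$ for $y\ge0$.

Fix $y>1$. On bounded functions on $[0,y-1]$, define
$$K\varphi(z):=\int_0^{\min(z+1,\,y-1)}\varphi.$$
Induction on $j$ bounds the iterates by Abel polynomials:
\begin{equation}
\label{eqAbel}
K^j1(z)\le\frac{(z+1)(z+j+1)^{j-1}}{j!}.
\end{equation}
Hence $\sum_{j\ge0}q^jK^j$ converges to an operator $J=(\mathrm{Id}-qK)^{-1}$. If $\chi$ is the indicator function of $\{z>y-2\}$, the definitions in Step 3 read
$$E_0=q^2J\chi(0),\qquad E_1=q\,J1(0),\qquad 1+E_2=J1(y-1).$$

Let $\varphi_1(z)=W(y-1-z)$ and $\varphi_2(z)=W(y-2-z)$. The integral equation for $W$ gives
$$(\mathrm{Id}-qK)\varphi_1=W(y),\qquad(\mathrm{Id}-qK)\varphi_2=W(y-1)-\chi.$$
In particular $W(y)\,J1(y-1)=\varphi_1(y-1)=1$, so $W(y)>0$. Then $J1=\varphi_1/W(y)$ and $J\chi=W(y-1)\varphi_1/W(y)-\varphi_2$.

A subscript $y$ will denote a derivative at fixed $q$; second derivatives are taken for $y\ne2$. Since $W_y=-qW(y-1)$ and $W_{yy}=q^2W(y-2)$, we obtain, with $G:=-W_y/W$,
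\begin{equation}
\label{eqE}
E_0=WG_y,\qquad E_1=G,\qquad E_2=\frac1W-1.
\end{equation}
The first term of the series $E_1$ shows that $G\ge q$.

\medskip
\textit{Step 5: linearization.} The identity
$$\theta W_y+\theta W=yW_y$$
holds term by term in the sum defining $W$. Put $N:=-\theta W/W$ and $H:=N/y^2$. The identity becomes
$$\theta G=N_y=yG-(1-G)N.$$
Differentiating once more in $y$, we get
$$\theta E_0=W(N_{yy}-NG_y)=W\big(G+yG_y-(1-G)N_y\big).$$

From now on, all functions are evaluated at $q=q(y)$. A prime denotes the total derivative $\partial_y+sy^{-2}\theta$. Then $W$ becomes $\omega:=\omega_s$, with
$$\omega'=-(G+sH)\,\omega,\qquad\frac1y\,\frac{\partial\omega}{\partial s}=H\omega.$$
Let $u:=s+y(1-G)$. Since $B=N_y/y$, we have $u'=1-G-yG_y-sB$, and the formulas above become
$$A=\omega\,(1-u'-uB),\qquad B+uH=G+sH,\qquad D=H/\omega.$$
In particular $H\ge0$. For $U=\omega\,(u-c)$, substitution now gives
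\begin{equation}
\label{eqRic}
U'+A+2BU+DU^2=\omega\,\big(1-(G+sH)c+Hc^2-c'\big).
\end{equation}

Equation (\ref{eqSL}) reads $f''=(G+sH)f'-Hf$. Let $Y\in(1,\infty]$ be the first zero of $f_s'$, with $Y=\infty$ if there is none. On $[1,Y)$, the function $c:=f_s/f_s'$ is positive and satisfies
\begin{equation}
\label{eqc}
c'=1-Gc+Hc(c-s),\qquad c(1)=1.
\end{equation}
If $Y<\infty$, then $c\to+\infty$ at $Y$. By (\ref{eqRic}), the corresponding function $U$ solves
\begin{equation}
\label{eqU}
U'=-(A+2BU+DU^2),\qquad U(1)=s-q(1).
\end{equation}
The initial value comes from $\omega(1)=1$ and $G(1^+)=q(1)$. The coefficients are locally bounded, so two absolutely continuous solutions of this differential equation cannot cross.

\medskip
\textit{Step 6: $C(s)\le s$ if and only if $Y=\infty$.} Suppose that $C(s)\le s$. By (\ref{eqCR}) and (\ref{eqInt}), $R$ is a finite solution of the differential equation in (\ref{eqU}), and $R(1)\le U(1)$. Hence $U\ge R\ge0$ on $[1,Y)$, which means that $c\le u$. So $c$ cannot blow up, and $Y=\infty$.

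Conversely, suppose that $Y=\infty$. We claim that $U\ge0$. If $U(y_0)<0$, put $\zeta(y)=\exp(2\int_{y_0}^yB)$ and $X=-\zeta U$. Then $X(y_0)>0$ and $X'\ge(D/\zeta)X^2$. Since $X$ stays finite,
$$\int_{y_0}^\infty\frac{D}{\zeta}\,dy\le\frac1{X(y_0)}<\infty.$$
However, (\ref{eqAbel}) and Stirling's formula give
$$B\le\frac1y\sum_{r\ge1}\frac{r^r}{r!}\,q(y)^r\le\frac1y\sum_{r\ge1}\frac{e^{-rs/y}}{\sqrt r}=O(y^{-1/2}),$$
so that $\zeta=e^{O(\sqrt y)}$. Integrating $G\ge q$ at fixed $q$ gives $1/W(y)\ge e^{q(y-1)}$. Hence
$$D\ge\frac{E_2}{y^2}\ge\frac{e^{q(1)(y-1)}-1}{y^2}.$$
Thus $D/\zeta\to\infty$, a contradiction, and the claim holds.

Integrating (\ref{eqU}) now yields $U(v)\ge\int_v^\infty(A+2BU+DU^2)\,dy$. By minimality $R\le U$, and (\ref{eqCR}) gives $C(s)\le s$.

Comparing (\ref{eqSigma}) with (\ref{eqSigma0}), we conclude that $\sigma_0=\sigma$.

\medskip
\textit{Step 7: $\sigma$ is positive and finite.} For $s\le1/4$, we have $C(s)\ge e^{-1-s}>s$. Hence $\sigma\ge1/4$.

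Now let $s>e^2$. As long as $c\le s$, equation (\ref{eqc}) gives $c'\le1-q(y)c\le1$, and so $c\le y$. If $c$ reached the value $s$ for the first time at $y_1$, we would have $y_1\ge s$. Then $c'(y_1)\le1-se^{-2}<0$, which is impossible. Therefore $c<s$ on $[1,Y)$, and $Y=\infty$. Hence $\sigma\le e^2$.
\end{proof}

\subsection{Conclusion.}

The following statement collects our answer to Question \ref{mainq}.

\begin{theorem}
\label{mainthm}
The monotone sum for one voter satisfies
$$\sum_{m\ge0}\Xi(m)x^m=\exp\Big(\sum_{n\ge1}\xi(n)\frac{x^n}{n}\Big)\qquad\text{and}\qquad\log\Xi(m)\sim\tfrac32\pi^{2/3}m^{1/3}.$$
The monotone sum for two voters satisfies
$$\log\Xi_2(m)\sim2\sqrt{\sigma m},$$
where $\sigma\in(0,\infty)$ is defined by (\ref{eqSL}) and (\ref{eqSigma}).
\end{theorem}

\begin{remark}
Replacing $\xi$ by $\xi_2$ in the first formula gives $e^{x/(1-x)}F(x)$, by Lacasse's identity. The coefficients of this series have logarithm asymptotic to $2\sqrt m$, so the identity predicts the right exponent for $\Xi_2$, with $1$ in place of $\sigma$. A low-precision numerical integration of (\ref{eqc}) suggests that $\sigma\approx0.69$. We have not proved this numerical value, and nothing above depends on it.
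\end{remark}

\begin{remark}
Let $\Xi_{\mathrm{BV}}(m)$ be the sum of the maximal likelihoods of the binary words, taken over probabilities $\lambda_1,\dots,\lambda_m$ with $\lambda_1+\sum(\lambda_{i+1}-\lambda_i)^+\le1$. These are the possible sequences of disagreement probabilities. Merging the letters $0$ and $2$ gives $\Xi_{\mathrm{BV}}(m)\le\Xi_2(m)$. Since $p_i(2)/(p_i(0)+p_i(2))$ is nondecreasing where it is defined, we also have $\Xi_2(m)\le\Xi_{\mathrm{BV}}(m)\,\Xi(m)$. So the minimax regret for this class of bounded variation is also asymptotic to $2\sqrt{\sigma m}$.
\end{remark}

\begin{remark}
For general losses with values in $\{0,\dots,d\}$, the leading terms in Theorem \ref{mainthm} are optimal in the PAC-Bayes bound of Section \ref{sec1}. Take a single $h$ with uniformly distributed letters. Then $e^{\Delta(h)}$ lies in $[1,(d+1)^m]$ and has mean $\Xi_d(m)$. If (\ref{eqPB}) holds for all $\delta$ with a number $M$ in place of $\Xi_d(m)$, integrating the tail gives $\Xi_d(m)\le1+Mm\log(d+1)$.
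\end{remark}

\end{document}
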